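# Sharp Limits of Compression for Correlation Detection in Sampled Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang found the number $s_*$ of vertices that must be sampled from each of two unlabeled Erdős–Rényi graphs to detect their correlation. We ask how much data is needed when the two samples may be compressed, separately and in any way. For fixed edge density and correlation, and sample sizes $\sqrt{n\log n}\ll s\le n^{1/2+o(1)}$, the sharp threshold for the message length is $\kappa\, n\log n$, with $\kappa$ given by a single-letter formula. This is strictly below the entropy of a sample of size $s_*$, but only by a constant factor. For the same fixed parameters, the possible saving vanishes as $s/s_*\to1$. When the correlation is polynomially small and $s\asymp s_*$, we show in both of Huang and Yang's signal regimes that even interactive protocols must exchange $\Omega(1)$ bits per sampled edge.

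## 1 Introduction

Two networks on the same population may be strongly dependent although their vertex labels are unrelated. Testing for such dependence is well understood when both networks are fully visible [WXY23, DD23]. Huang and Yang [HY26] showed that a small induced subgraph of each can suffice, and found exactly how small.

An induced subgraph is only one way to summarize a network. The holder of a graph could examine more vertices and then report degrees, motif counts, hashes, or a carefully selected subgraph. We study how much can be gained in this way.

**Definition 1** (Correlated pair). Let $0<p\le\frac12$ and $0<\rho<1$, and let $(X,Y)$ be two $\mathrm{Bern}(p)$ variables with correlation $\rho$. Two $n$-vertex graphs $\mathbf G_1,\mathbf G_2$ form a *correlated pair* if, given a uniform bijection $\pi$ between their vertex sets, the pairs of edge indicators $(\mathbf G_1(e),\mathbf G_2(\pi(e)))$ are independent copies of $(X,Y)$.

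The hypotheses are:

- $\mathcal H_0$: the graphs are independent, each with law $\mathcal G(n,p)$;
- $\mathcal H_1$: the graphs form a correlated pair.

We write $\mathcal Q$ and $\mathcal P$ for probabilities under $\mathcal H_0$ and $\mathcal H_1$.

### 1.1 Graph sampling and compression

Let $G_1,G_2$ be the subgraphs induced on independent uniform sets of $s$ vertices. Put $I=I(X;Y)$ and $\gamma=\rho(1-p)/p$. Suppose that $p=n^{-a+o(1)}$ and $\gamma=n^{b+o(1)}$, with $(a,b)$ in
$$\mathcal R=\{b\le0,\ a-b<\tfrac12\}\cup\{0<b\le a,\ 2a-b<1\}.$$
The two parts are the weak and the strong signal regimes. By [HY26, Theorem 1], detection from $(G_1,G_2)$ has a sharp threshold at
$$s_*^2=C_\varrho(b)\,\frac{n\log n}{I}.$$
Here $C_\varrho(b)=2$ for $b\le0$, and for $b>0$ it is a positive constant defined through densest subgraphs. If $p$ and $\rho$ are fixed and $h$ is the binary entropy, a sample at the threshold has entropy
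$$h(p)\binom{s_*}{2}\sim\frac{h(p)}{I}\,n\log n.\tag{1}$$

Now let a referee see only two messages $M_1=M_1(G_1)$ and $M_2=M_2(G_2)$. A message has *length* $B$ if it takes at most $e^B$ values. The encoders are otherwise arbitrary. Let $\mathsf{TV}_B$ be the largest total variation distance between the two laws of $(M_1,M_2)$ over messages of length $B$. The best sum of the two error probabilities is $1-\mathsf{TV}_B$. Private or shared randomness does not help, since its best outcome can be fixed.

### 1.2 Main results

Define
$$\kappa=\kappa(p,\rho)=\inf\frac{\sqrt{I(U;X)\,I(V;Y)}}{I(U;V)},$$
where the infimum is over finite-valued Markov chains $U-X-Y-V$ with $I(U;V)>0$.

**Theorem 1.** *Fix $p$, $\rho$ and $\delta>0$. There are constants $C,\eta>0$ such that, if $C\sqrt{n\log n}\le s\le n^{1/2+\eta}$, then*
$$\mathsf{TV}_B=\begin{cases}1-o(1),&B\ge(\kappa+\delta)\,n\log n,\\ o(1),&B\le(\kappa-\delta)\,n\log n.\end{cases}$$
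*The second line holds for all $s\le n^{1/2+\eta}$.*

The choice $U=X$, $V=Y$ gives the constant in (1). Proposition 5 shows that $1\le\kappa<h(p)/I$. So the cost (1) can always be reduced, and in this range of $s$ the best possible factor is $\kappa I/h(p)$. For $p=\frac12$ and $\rho\to0$ this factor tends to about $0.994$. In that limit, plain sampling is within one percent of the best encoder.

The saving requires extra vertices. At the sampling threshold itself, no fixed fraction of the entropy can be discarded, even from one sample alone.

**Theorem 2.** *Fix $p$, $\rho$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $s_*\le s\le(1+\delta)s_*$ and $M_1$ has length at most $(1-\varepsilon)h(p)\binom s2$, then the two laws of $(M_1,G_2)$ are at total variation distance $o(1)$.*

The last theorem covers all of $\mathcal R$ except the boundary $a=b$. It allows the holders of $G_1$ and $G_2$ to interact for any number of rounds.

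**Theorem 3.** *Let $(a,b)\in\mathcal R$ with $b<a$, and let $s\asymp s_*$. Every randomized two-party protocol that exchanges $o(ps^2)$ bits has error probabilities summing to at least $1-o(1)$.*

Sending a whole sample costs $O(ps^2\log(1/p))$ bits. Above the threshold, Theorem 3 is therefore tight up to a factor $O(\log(1/p))$, and up to a constant when $p$ is fixed.

**Remark 1.** Theorem 1 needs some upper limit on $s$. At $s=n$ the two edge counts have correlation $\rho$, so one bit from each side already gives a nonvanishing advantage.

**Remark 2.** It also matters in Theorem 1 that both samples are compressed. If the referee holds $G_2$, Proposition 4 shows that a message of length $O((n\log n/s)^2)$ suffices. At $s=n^{1/2+\eta}$ this is polynomially smaller than $n\log n$.

### 1.3 Related work

*Correlation detection.* The closest work is [HY26]; its Gaussian counterpart is [HY25]. The converse in [HY26], like those in [WXY23, DD23], factorizes a second moment over edge orbits. General encoders destroy this factorization. We know of no earlier bound for compressed samples.

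*Testing under communication constraints.* For data with known alignment, the subject goes back to [AC86, Han87]. The trade-off among $I(U;X)$, $I(V;Y)$ and $I(U;V)$ is the double-sided information bottleneck [PPM22, DOS22]. For aligned data it gives an achievable bound which, to our knowledge, is not known to be tight in general. Here it is tight because the samples overlap in a small random set. Interactive bounds for aligned data appear in [HLPS19, Liu21, GSTW23], and [AMN19] studies two-party distribution testing.

*Techniques.* Lemma 1 is an array version of the pinning lemma [Mon08, RT12]. Section 3.2 uses the density-restoring partition of [GPW20] and a second-moment estimate for spread measures in the spirit of [ALWZ21, MNSZ22]. Lemma 6 is a biased, non-sharp analogue of Beckner's two-point inequality [Bec75]. Imaginary noise is also used in [CLWW26] to prove Fourier level inequalities. The expansion in signed subgraph counts is standard [MWXY24], and treating dense subgraphs separately follows an idea of [DDL25].

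### 1.4 Notation

Logarithms are natural, and $d(q\|p)$ is the binary relative entropy. "With high probability" (whp) means with probability $1-o(1)$. We view $G_1,G_2$ as symmetric arrays indexed by $[s]$, with a dummy symbol $*$ on the diagonal. For an array $w$ and a tuple $S\in[s]^r$, let $w[S]=(w_{S_iS_j})_{i<j}$. All estimates are uniform over encoders.

## 2 Information density between two compressed samples

In this section and in Sections 3.1 and 3.2, $p$ and $\rho$ are fixed and $s_*\le s\le n^{1/2+\eta}$, where $\eta\le1/100$ is chosen later. The assumption $s\ge s_*$ is harmless, since encoders may ignore vertices.

The number $r$ of matched pairs present in both samples is hypergeometric, and $r=(1+o(1))s^2/n$ whp. By convexity we may condition on such a value of $r$. List the matched pairs in random order as $(S_i,T_i)_{i\le r}$. Then $S$ and $T$ are independent uniform injective tuples. Under $\mathcal Q$ we generate them independently of the graphs. Put
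$$\sigma=(S,T)\in[s]^{2r},\qquad N=\lceil n^{3\eta}\rceil,\qquad m=\lfloor s/N^3\rfloor .$$
Note that $r\log^2n=o(N)$, and that a uniform tuple in $[s]^r$ is injective whp.

We will show that on the overlap any encoder behaves like a family of independent channels, one for each edge. To *pin* a vertex of an array is to reveal the vertex together with its row.

**Lemma 1.** *Let $w$ be a random symmetric $s\times s$ array over an alphabet of size $A$, and let $M$ be a discrete random variable. Let $Z_t$ consist of $M$ and $t$ pinned vertices, drawn independently and uniformly. Let $S$ be an independent uniform injective $r$-tuple, with $2\le r\le\sqrt s$. For each integer $t_0\ge1$, some $t\in[t_0,2t_0)$ satisfies*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(w[S]\mid Z_t,S)\,\Big\|\,\bigotimes_{i<j}\mathrm{Law}(w_{S_iS_j}\mid Z_t,S)\Big)\le\frac{r^3\log A}{t_0}.$$

The proof is in Appendix A.1. A first application reduces each message to an array.

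**Proposition 1.** *After appending information of length $o(n)$ to each message, there are arrays $u=u(M_1)$, $v=v(M_2)$ with off-diagonal entries in $\{0,\frac1n,\dots,1\}$, and a function $\lambda\ge0$, such that*
$$\widetilde{\mathcal P}(M_1,M_2,\sigma)=\mathcal Q(M_1,M_2)\,s^{-2r}\lambda(u[S],v[T]),\qquad\sigma\in[s]^{2r},$$
*has total mass at most one and is within $o(1)$ in $\ell^1$ of the $\mathcal P$-law of $(M_1,M_2,\sigma)$.*

*Proof.* Apply Lemma 1 with $w=G_1$, $M=M_1$ and $t_0=N^3$. Fix positions of the pins that do at least as well as the average, and append their rows to $M_1$. This adds at most $2N^3s=o(n)$ to the length. Let $u_e$ be $\mathbb P(G_1(e)=1\mid M_1)$, rounded to a multiple of $1/n$, and put $*$ on the diagonal.

Let $f=\mathrm{Law}(G_1[S]\mid M_1,S)$ and $\bar f=\mathrm{Law}(G_1[S]\mid u[S])=\mathbb E[f\mid u[S]]$. By Pinsker's inequality, $f$ is at expected $\ell^1$ distance $o(1)$ from the product law with means $u[S]$. That law is a function of $u[S]$, so Jensen's inequality gives $\mathbb E\|f-\bar f\|_1=o(1)$. Define $v,g,\bar g$ in the same way from the second sample.

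Let $\ell(x,y)$ be the likelihood ratio of $(G_1[S],G_2[T])$ given $\sigma$. The likelihood ratio of the messages given $\sigma$ is $\sum_{x,y}f(x)g(y)\ell(x,y)$. Set
$$\lambda(u[S],v[T])=\sum_{x,y}\bar f(x)\bar g(y)\ell(x,y).$$
Set $\lambda=0$ on arguments that cannot arise from injective tuples.

Under $\mathcal Q$ the two sides are independent, and each of $f,\bar f,g,\bar g$ averages to the i.i.d. $\mathrm{Bern}(p)$ law. Against that law, $\ell$ integrates to one in either variable. Hence $\mathbb E_{\mathcal Q}\lambda=1$ for injective tuples. For the same reason, replacing $f$ by $\bar f$ and then $g$ by $\bar g$ costs at most $\mathbb E\|f-\bar f\|_1+\mathbb E\|g-\bar g\|_1$ in $L^1(\mathcal Q)$. Finally, injective tuples make up a $1-o(1)$ fraction of all tuples. ∎

Appending information can only increase total variation, so we keep the enlarged messages.

We next pin the joint array $w=(G_1,u)$, whose alphabet has size at most $3n$. Apply Lemma 1 with trivial $M$ and $t_0=rm$, and write $Z=Z_t$. These pins remain random and are used only in the analysis. For each pair $e\subset[s]$ define the channel
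$$W_e(\cdot\mid x)=\mathrm{Law}(u_e\mid G_1(e)=x,\,Z),$$
with an arbitrary choice if the conditioning event is null. Let $R_e$ be its mutual information for a $\mathrm{Bern}(p)$ input. Define $Z',W'_e,R'_e$ from the second sample.

The *ideal laws* $\widehat{\mathcal P}$ and $\widehat{\mathcal Q}$ of $(Z,Z',\sigma,u[S],v[T])$ are generated as follows.

1. Draw $Z,Z',S,T$ independently from their true marginals.
2. Draw $(G_1[S],G_2[T])$ independently of these, under $\mathcal H_1$ or $\mathcal H_0$ respectively.
3. Pass each entry independently through its channel $W_{S_iS_j}$ or $W'_{T_iT_j}$.

**Proposition 2.** *The $\mathcal P$-law of $(Z,Z',\sigma,u[S],v[T])$ is within $o(1)$ of $\widehat{\mathcal P}$ in total variation. If the original first message has length $B$, then whp*
$$\sum_{e\subset[s]}R_e\le(1+o(1))B+o(n).\tag{2}$$
*The analogous bound holds for the second message.*

*Proof.* Let $p_e=\mathbb P(G_1(e)=1\mid Z)$ and $\Xi=\mathrm{KL}(\mathrm{Law}(G_1\mid Z)\,\|\,\mathcal G(s,p))$. Relative entropy with respect to a product law is superadditive, so $\sum_ed(p_e\|p)\le\Xi$. The pinned rows have at most $2rms$ entries. Therefore
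$$\mathbb E\,\Xi=I(G_1;Z)\le2rms\log(3n),$$
which is both $o(n)$ and $o(s^2/r^2)$.

By Lemma 1, the conditional law of $w[S]$ is at expected divergence at most $r^2\log(3n)/m=o(1)$ from the product of its marginals. That product is at divergence $\sum_{i<j}d(p_{S_iS_j}\|p)$ from the ideal conditional law. This sum has mean at most $(r/s)^2\,\mathbb E\,\Xi=o(1)$. By Pinsker's inequality, the true and ideal laws of $(Z,S,G_1[S],u[S])$ are $o(1)$ apart.

Under either hypothesis, $(Z,u[S])$ is obtained from $(S,G_1[S])$ by the same Markov kernel, independently of the other side. The input of this kernel has the same law under both hypotheses. Replacing the two kernels by the ideal ones, one at a time, proves the first claim.

For (2), data processing and superadditivity give, for each value $z$ of $Z$,
$$\sum_eI(G_1(e);u_e\mid Z=z)\le\mathbb E\big[\mathrm{KL}(\mathrm{Law}(G_1\mid M_1,Z)\,\|\,\mathcal G(s,p))\,\big|\,Z=z\big].$$
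The right side equals $\Xi+I(G_1;M_1\mid Z=z)$, which is at most $\Xi+B+o(n)$.

Fix $\epsilon>0$. If $|p_e-p|\le\epsilon p$, then $\mathrm{Bern}(p_e)\ge(1-\epsilon)\mathrm{Bern}(p)$ pointwise. Mutual information is concave and nonnegative in the input law, so the term of $e$ on the left is at least $(1-\epsilon)R_e$. If $|p_e-p|>\epsilon p$, then $R_e\le\log2\le C_\epsilon\,d(p_e\|p)$. Hence
$$\sum_eR_e\le\frac{\Xi+B+o(n)}{1-\epsilon}+C_\epsilon\Xi.$$
Apply Markov's inequality to $\Xi$ and let $\epsilon\to0$ slowly. ∎

Given $(Z,Z',\sigma)$, the pairs $(u_{S_iS_j},v_{T_iT_j})$ are independent under both ideal laws. Let $\imath_{ij}$ be the log-likelihood ratio of such a pair, and let $J_{ij}$ be its conditional mean under $\widehat{\mathcal P}$. By the definition of $\kappa$ and data processing,
$$J_{ij}\le\kappa^{-1}\sqrt{R_{S_iS_j}R'_{T_iT_j}},\qquad 0\le J_{ij}\le I\le1.\tag{3}$$
For $F\subseteq[r]$, let $\mathcal I(F)$ and $J(F)$ be the sums of $\imath_{ij}$ and of $J_{ij}$ over the pairs in $F$.

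**Proposition 3.** *Assume that both messages have length at most $(\kappa-\delta)n\log n$, or assume the hypotheses of Theorem 2 with $\delta$ small in terms of $\varepsilon$. There is $\xi>0$ such that, for every sufficiently small $\eta$, whp under $\widehat{\mathcal P}$,*
$$\mathcal I(F)\le(1-\xi)|F|\log n\qquad\text{for all }F\subseteq[r].$$

*Proof.* We first find $\xi>0$, independent of $\eta$, such that whp
$$J(F)\le(1-3\xi)|F|\log n\qquad\text{for all }F.\tag{4}$$
Condition on $Z,Z'$ satisfying (2). At a cost of $o(1)$ in probability, take the points $x_i=(S_i,T_i)$ to be i.i.d. uniform in $[s]^2$. Set $R=R'=0$ on the diagonal.

*Two short messages.* Let $k(x_i,x_j)=R_{S_iS_j}R'_{T_iT_j}\in[0,1]$, and let $\bar k$ be its mean. Since $r\sim s^2/n$, (2) gives
$$\tbinom r2\bar k\le(2+o(1))(\kappa-\delta)^2\log^2n.$$
Call $x$ a *hub* if $r\,\mathbb E_{x'}k(x,x')>\log^{3/2}n$. The expected number of hubs among the $x_i$ is at most $r^2\bar k/\log^{3/2}n$, so whp there are $o(\log n)$ of them.

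The sum of $k(x_i,x_j)$ over pairs of non-hubs has mean at most $\binom r2\bar k$. Only equal or adjacent pairs contribute to its variance, which is therefore at most $r^2\bar k(1+\log^{3/2}n)=o(\log^4n)$. So the sum is at most $(2+o(1))(\kappa-\delta)^2\log^2n$ whp.

Use $J_{ij}\le1$ on pairs containing a hub, and use (3) with Cauchy–Schwarz on the other pairs. This gives
$$J(F)\le o(\log n)|F|+\frac1\kappa\sqrt{\frac{|F|^2}{2}(2+o(1))(\kappa-\delta)^2\log^2n}=\Big(1-\frac\delta\kappa+o(1)\Big)|F|\log n,$$
which proves (4).

*Near the sampling threshold.* Let $\iota(q)$ be the mutual information of the channel $X\to Y$ for a $\mathrm{Bern}(q)$ input. It is continuous, and positive on $(0,1)$. So there is $c>0$ with $\iota(q)\ge c\,(h(q)-\varepsilon h(p)/2)$ for all $q$. For a chain $U-X-Y$, averaging this over the posterior of $X$ gives
$$I-I(U;Y)=I(X;Y\mid U)\ge c\big((1-\tfrac\varepsilon2)h(p)-I(U;X)\big).$$
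By (2) and Chebyshev's inequality, $\sum_{i<j}R_{S_iS_j}\le(1-\varepsilon+o(1))h(p)\binom r2$ whp. Since $I(U;V)\le I(U;Y)$, we get $J([r])\le(I-c')r^2/2$ for some $c'\in(0,I)$ that does not depend on $\delta$.

Also $J(F)\le I|F|^2/2$. The geometric mean of the two bounds is
$$J(F)\le\sqrt{I(I-c')}\,\frac{r|F|}{2}\le\big((1+\delta)^2+o(1)\big)\sqrt{1-c'/I}\;|F|\log n.$$
This proves (4) when $\delta$ is small.

*Fluctuations.* Choose $\tau>0$ with $(1+\tau)(1+\gamma)^\tau\le1+\xi$. Comparing second derivatives shows that
$$x^{1+\tau}-1-(1+\tau)(x-1)\le\tau(1+\xi)(x\log x-x+1),\qquad0<x\le1+\gamma.$$
The ratio $e^{\imath_{ij}}$ is an average of single-edge likelihood ratios, so it lies in this interval. Taking conditional expectations under $\widehat{\mathcal Q}$ gives $\mathbb E_{\widehat{\mathcal P}}[e^{\tau\imath_{ij}}\mid Z,Z',\sigma]\le e^{\tau(1+\xi)J_{ij}}$.

Now $\sum_{F\ne\emptyset}N^{-|F|}=o(1)$. By Markov's inequality, whp every $F$ satisfies
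$$\mathcal I(F)\le(1+\xi)J(F)+\tau^{-1}|F|\log N.$$
Together with (4), this proves the claim for $\eta<\xi\tau/4$. ∎

## 3 Information-theoretic lower bounds

The idea for Theorems 1 and 2 is as follows. If the posterior of $\sigma$ is well spread, the likelihood ratio can be computed from the pinned rows alone. Those rows have almost the same law under both hypotheses, so the likelihood ratio must be trivial. If the posterior is not spread, it concentrates on a core of vertices. Proposition 3 will show that no core carries enough information for this.

### 3.1 Averaging the likelihood over pinned vertices

Divide the first $rm$ pins in $Z$ into $r$ lists of length $m$, and do the same for $Z'$. This gives one list $\Lambda_i$ for each coordinate $i\in[2r]$ of $\sigma$.

For $K\subseteq[2r]$, let $A_K$ be the average of $\lambda(u[S'],v[T'])$ over all $\sigma'=(S',T')$ with
$$\sigma'_i=\sigma_i\quad(i\in K),\qquad\sigma'_i\in\Lambda_i\quad(i\notin K).$$
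Entries of the lists are counted with multiplicity.

**Lemma 2.** *Under the assumptions of Proposition 3, whp under $\mathcal P$,*
$$A_K\le\big(N^2n^{(1-\xi)/2}\big)^{|K|}\qquad\text{for all }K\ne\emptyset.$$

*Proof.* Let $F,F'\subseteq[r]$ be the parts of $K$ on the two sides. Any entry of $u[S']$ with an endpoint in a list can be read from $Z$. Hence $A_K$ is a function of
$$O_F=\big(Z,S,(u_{S_iS_j})_{i,j\in F}\big)\quad\text{and}\quad O'_{F'}=\big(Z',T,(v_{T_iT_j})_{i,j\in F'}\big).$$
Under $\mathcal Q$, each tuple $\sigma'$ in the average is independent of the messages and has density at most $2$ with respect to the uniform law. So Proposition 1 gives $\mathbb E_{\mathcal Q}A_K\le2$.

Let $D_F$ be the ratio of the ideal to the true probability mass function of $O_F$, with value $\infty$ where the latter vanishes. Define $D'_{F'}$ likewise. The true law of $O_F$ is the same under both hypotheses, so $\mathbb E_{\mathcal P}D_F\le1$. Also $D_\emptyset=1$. By Markov's inequality and a union bound, the events
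$$\mathcal E_K=\{D_F\le N^{|F|},\ D'_{F'}\le N^{|F'|}\}$$
hold simultaneously whp under $\mathcal P$, and hence under $\widehat{\mathcal P}$.

On $(O_F,O'_{F'})$, the density of $\widehat{\mathcal P}$ with respect to $\widehat{\mathcal Q}$ is $e^{\mathcal I(F\cap F')}$. The two sides are independent under both $\mathcal Q$ and $\widehat{\mathcal Q}$. Therefore
$$\mathbb E_{\widehat{\mathcal P}}\big[A_Ke^{-\mathcal I(F\cap F')}\mathbf 1_{\mathcal E_K}\big]=\mathbb E_{\widehat{\mathcal Q}}[A_K\mathbf 1_{\mathcal E_K}]\le N^{|K|}\,\mathbb E_{\mathcal Q}A_K\le2N^{|K|}.$$
Another union bound shows that, whp under $\widehat{\mathcal P}$, we have $A_K\le N^{2|K|}e^{\mathcal I(F\cap F')}$ for all $K\ne\emptyset$. Apply Proposition 3 with $|F\cap F'|\le|K|/2$, and return to $\mathcal P$ by Proposition 2. ∎

### 3.2 Core sets and the sharp lower bounds

*Proof of Theorem 2 and of the lower bound in Theorem 1.* Take $\eta<\xi/50$, small enough for Proposition 3. We work under $\widetilde{\mathcal P}$, with the lists drawn independently. By Proposition 1, the conclusion of Lemma 2 still holds whp. Given the messages, put
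$$L=s^{-2r}\sum_{\sigma}\lambda(u[S],v[T]),\qquad\mu(\sigma)=\frac{s^{-2r}\lambda(u[S],v[T])}{L}.$$
Thus $\mu$ is the conditional law of $\sigma$. It suffices to show that $\mathbb E_{\mathcal Q}|L-1|\to0$.

*Step 1: partitioning the posterior.* Let $\beta=m/(Ns)$, and start with $\mathcal Y$ equal to the support of $\mu$. Choose a maximal set $K\subseteq[2r]$ for which some $x\in[s]^K$ satisfies
$$\mu(\sigma_K=x\mid\mathcal Y)\ge\beta^{|K|}.$$
The empty set always satisfies this inequality. Remove the *piece* $\mathcal X=\mathcal Y\cap\{\sigma_K=x\}$ from $\mathcal Y$, call $K$ its *core*, and repeat until $\mathcal Y$ is empty. At most one piece has an empty core.

By maximality, for every $K'$ disjoint from $K$ and every $y$,
$$\mu(\sigma_{K'}=y\mid\mathcal X)\le\beta^{|K'|}.\tag{5}$$
The pieces removed after $\mu(\mathcal Y)$ drops below $1/\log n$ have total mass below $1/\log n$. From now on, $\mathcal X$ is the piece containing the true $\sigma$, and $K$ is its core. Then whp
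$$\mu(\mathcal X)\ge\beta^{|K|}/\log n\qquad\text{and}\qquad L\ge1/\log n.\tag{6}$$
The second bound holds because $\widetilde{\mathcal P}(L<1/\log n)\le1/\log n$.

*Step 2: the lists represent each piece.* Fix the messages and $\sigma$. Let $\Phi$ be $\lambda\mathbf 1_{\mathcal X}$, viewed as a function of the coordinates outside $K$. Its uniform mean is $\bar\Phi=s^{|K|}L\,\mu(\mathcal X)$. Let $\hat\Phi$ be its average over the lists. Then $\hat\Phi\le A_K$ and $\mathbb E\hat\Phi=\bar\Phi$.

Two random terms of $\hat\Phi$ use the same list positions on exactly the coordinates $K'$ with probability at most $m^{-|K'|}$. In that case their expected product is $\mathbb E\big[\mathbb E[\Phi\mid\sigma'_{K'}]^2\big]$, with $\sigma'$ uniform. By (5), this is at most $(\beta s)^{|K'|}\bar\Phi^2$. Hence
$$\mathbb E\hat\Phi^2\le(1+\beta s/m)^{2r}\,\bar\Phi^2=(1+1/N)^{2r}\,\bar\Phi^2=(1+o(1))\bar\Phi^2.$$
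By Chebyshev's inequality, whp
$$A_K\ge(1-o(1))\,s^{|K|}L\,\mu(\mathcal X).\tag{7}$$

*Step 3: the core is empty.* If $K\ne\emptyset$, then (6), (7) and $s\ge\sqrt n$ give
$$A_K\ge\frac{(m/N)^{|K|}}{2\log^2n}\ge\big(\sqrt n/N^5\big)^{|K|}.$$
This contradicts Lemma 2, because $N^7<n^{\xi/2}$. So $K=\emptyset$ whp. It follows that the piece with empty core has $\mu$-mass $1-o(1)$ whp. Then (7) gives $A_\emptyset\ge(1-o(1))L$ whp.

*Step 4: conclusion.* The variable $A_\emptyset$ is a function of $(Z,Z')$, and $\mathbb E_{\mathcal Q}A_\emptyset\le1$. By Proposition 2, the laws of $(Z,Z')$ under $\mathcal P$ and $\mathcal Q$ are $o(1)$ apart. Therefore
$$\mathbb E_{\widetilde{\mathcal P}}\min(L,3)\le\mathbb E_{\mathcal Q}\min(A_\emptyset,3)+o(1)\le1+o(1).$$
Also $\mathbb E_{\widetilde{\mathcal P}}[1/L]\le1$. The function $\min(x,3)+1/x-2$ is nonnegative, and it is bounded away from zero outside each neighborhood of $x=1$. So $L\to1$ in $\widetilde{\mathcal P}$-probability, and
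$$\mathbb E_{\mathcal Q}(L-1)_+=\mathbb E_{\widetilde{\mathcal P}}(1-1/L)_+\to0.$$
Since $\mathbb E_{\mathcal Q}L=1-o(1)$, we conclude that $\mathbb E_{\mathcal Q}|L-1|\to0$. ∎

### 3.3 Polynomially small correlation: lower bound via complex noise

Now assume the hypotheses of Theorem 3. The overlap is polynomially large, so we use a different argument. Let $k=\log n/\log(2+\gamma)$, which is at least one for large $n$.

Write $I$ as the $\mathcal Q$-mean of $\ell\log\ell-\ell+1$, where $\ell$ is the single-edge likelihood ratio. The outcome $(1,1)$ contributes order $p^2\gamma\log(1+\gamma)$, and the other outcomes contribute $O(p\rho^2)$. Thus $I\asymp\rho^2\log(2+\gamma)/(1+\gamma)$, and we may condition on an overlap of size
$$r\asymp s^2/n\asymp k(1+\gamma)/\rho^2.$$

In this subsection $S$ and $T$ are the unordered overlap sets. Given them, the bijection $\pi:S\to T$ is uniform. Let $x,y$ be the graphs induced on $S,T$. We say that $\Psi(x,y)\in[0,1]$ has *cost* $t$ if
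$$\Psi(x,y)=\sum_\omega f_\omega(x)g_\omega(y),\qquad f_\omega,g_\omega\ge0,\qquad\sum_\omega\|f_\omega\|_\infty\|g_\omega\|_\infty\le e^t.$$

**Lemma 3.** *Consider a deterministic protocol with at most $e^B$ transcripts, and let $t>0$. For each $(S,T)$ there is $\Psi$ of cost $t$ that is pointwise at most the probability of declaring $\mathcal H_0$ given $(S,T,x,y)$. The $\mathcal Q$-mean of the difference, averaged over $(S,T)$, is at most $4\big((r/s)^2B+1\big)/t$.*

Put $\chi_e(x)=(x_e-p)/\sqrt{p(1-p)}$, and let $\chi_E=\prod_{e\in E}\chi_e$ for an edge set $E$. Let $H$ range over unlabeled graphs with at most $r$ vertices and no isolated vertices. Write $e(H)$ for its number of edges and $N_H$ for its number of copies in the complete graph on $r$ vertices. The functions $\phi_H=N_H^{-1/2}\sum_{E\cong H}\chi_E$ are orthonormal. For complex $z$, define
$$L_z=\mathbb E_\pi\prod_e\big(1+z\chi_e(x)\chi_{\pi(e)}(y)\big)=\sum_Hz^{e(H)}\phi_H(x)\phi_H(y).$$
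The likelihood ratio of $(x,y)$ is $L_\rho$.

**Lemma 4.** *There is an absolute constant $C_1$ such that, if $\Psi$ has cost $t$ and $|z|\le1/3000$, then*
$$|\mathbb E_{\mathcal Q}[\Psi L_z]|\le\exp\Big(\frac{C_1t|z|^2}{p+|z|}\Big).$$

**Lemma 5.** *For a small constant $c>0$ and $D=c(1+\gamma)k^2/\rho^2$,*
$$\mathbb E_{\mathcal Q}\Big|\sum_{1\le e(H)\le D}\rho^{e(H)}\phi_H(x)\phi_H(y)\Big|=o(1).$$

These three lemmas are proved in Appendix A.

*Proof of Theorem 3.* Fix the best outcome of the protocol's randomness, and include its decision in the transcript. Let $t=D(p+\rho)/(8C_1\rho^2)$. Then $t\to\infty$ and $t\asymp pr^2$, so the error in Lemma 3 is $o(1)$ when $B=o(ps^2)$.

Let $\varphi(z)=\mathbb E_{\mathcal Q}[\Psi L_z]$. One minus the sum of the error probabilities is at most $o(1)$ plus the average of $\varphi(0)-\varphi(\rho)$ over $(S,T)$. By Lemma 5, the terms of $\varphi(\rho)$ of degrees $1$ to $D$ sum to $o(1)$. By Lemma 4, $|\varphi|\le e^{D/2}$ on the circle $|z|=2\rho$. Cauchy's estimate then bounds the terms of higher degree by $2^{1-D}e^{D/2}=o(1)$. ∎

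## 4 Information-theoretic upper bounds

### 4.1 Testing via the log-likelihood of noisy samples

Let $p,\rho$ be fixed, and fix a finite-valued chain $U-X-Y-V$ with $J=I(U;V)>0$. We apply the scan statistic of [HY26, Section 4.1] to the outputs of the two channels.

**Proposition 4.** *Fix $\epsilon>0$, and sample $s_1$ and $s_2$ vertices with $s_1s_2\sim(2+4\epsilon)n\log n/J$. Pass the entries of the two samples independently through the channels $X\to U$ and $Y\to V$. The outputs admit a test whose error probabilities tend to zero.*

*Proof.* Let $k=\lceil(2+3\epsilon)\log n/J\rceil$. For each matching of $k$ vertices between the samples, sum $\log(P_{UV}/P_UP_V)$ over the $\binom k2$ matched pairs of entries. Declare $\mathcal H_1$ if some sum exceeds $(1+\epsilon)k\log n$.

Under $\mathcal Q$, the exponential of each sum has mean one. The error probability is therefore at most $(s_1s_2)^kn^{-(1+\epsilon)k}=o(1)$.

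Under $\mathcal P$, the overlap has at least $k$ vertices whp. By the law of large numbers, the true matching on $k$ of them scores $(1+o(1))\binom k2J=(1+\frac32\epsilon+o(1))k\log n$ whp. ∎

*Proof of the upper bound in Theorem 1.* We use the channel simulation theorem [Cuf13]. It states that, for an i.i.d. source and any rate above $I(U;X)$, a message of that rate and shared randomness let a receiver produce outputs whose joint law with the source is within $o(1)$ of i.i.d. copies of $(X,U)$ in total variation.

Choose a chain with $R=I(U;X)$, $R'=I(V;Y)$ and $\sqrt{RR'}/J\le\kappa+\epsilon$. Put
$$B_0=(1+2\epsilon)\frac{\sqrt{RR'}}{J}\,n\log n,\qquad s_1=\big\lceil\sqrt{2B_0/R}\big\rceil,\qquad s_2=\big\lceil\sqrt{2B_0/R'}\big\rceil.$$
Both sizes are at most $C\sqrt{n\log n}$ for a suitable $C$, and they satisfy the assumption of Proposition 4.

Encoder $i$ keeps $s_i$ random vertices and simulates its channel with a message of length $(1+\epsilon)B_0$. The two simulations use independent randomness. Each sample has i.i.d. entries under both hypotheses, so simulation adds $o(1)$ to the error probabilities. Take $\epsilon$ small in terms of $\delta$, and fix the best outcome of the randomness. ∎

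### 4.2 Comparison with uncompressed sampling

**Proposition 5.** *For $0<p\le\frac12$ and $0<\rho<1$, we have $1\le\kappa<h(p)/I$. For $p=\frac12$,*
$$\lim_{\rho\to0}\frac{\kappa I}{h(p)}=\min_{0\le q<1/2}\frac{1-h(q)/\log2}{(1-2q)^4}.$$

*Proof.* Data processing gives $I(U;V)\le\min\{I(U;X),I(V;Y)\}$, so $\kappa\ge1$.

For the strict inequality, take $V=Y$ and let $U$ be $X$ flipped with a small probability $q$. Then $I(U;X)=h(p)-\Theta(q\log(1/q))$. All four outcomes of $(X,Y)$ have positive probability, so $I(U;Y)=I-O(q)$. The ratio is therefore below $h(p)/I$ for small $q$.

For $p=\frac12$, put $\bar u=\mathbb E[2X-1\mid U]$ and $\bar v=\mathbb E[2Y-1\mid V]$. The likelihood ratio of $(U,V)$ is $1+\rho\bar u\bar v$. Hence $I(U;V)=(1+O(\rho))\,I\,\mathbb E\bar u^2\,\mathbb E\bar v^2$, uniformly over chains. The function $x\mapsto\log2-h(\frac{1-\sqrt x}2)$ is convex. So if $\mathbb E\bar u^2=(1-2q)^2$, then $I(U;X)\ge\log2-h(q)$, with equality for the channel that flips with probability $q$. Optimizing the two sides separately gives the limit. ∎

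Numerically, the minimum is about $0.994$, attained near $q=0.005$.

## 5 Discussion

*Sharp cost of a summary.* For fixed $p,\rho$ and $\sqrt{n\log n}\ll s\le n^{1/2+o(1)}$, an asymptotically optimal summary is an induced subgraph passed through a memoryless channel. Selecting vertices after seeing the sample does not improve the constant, and neither does encoding global statistics.

*Range of the sample size.* Theorems 1 and 2 identify the two ends of the trade-off between sample size and message length near $s_*$. We have not determined the curve between them. We also do not know whether a message length of order $n\log n$ remains necessary for all $s\le n^{1-\Omega(1)}$.

*Other parameters.* Theorem 3 gives no sharp constant, and it leaves a factor $\log(1/p)$ for sparse graphs. For aligned data, interaction can save such a factor [Liu21]. On the boundary $a=b$, our results cover only fixed $p$ and $\rho$.

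## A Proof of Lemmas

### A.1 Proof of Lemma 1

First let $S$ have i.i.d. uniform coordinates. Put $H_t=H(w_{S_1S_2}\mid Z_t,S_1,S_2)$. This sequence is nonincreasing and lies in $[0,\log A]$.

By the chain rule, the expected divergence is at most the sum, over entries of $w[S]$, of the conditional mutual information between that entry and all the others. The other entries lie in the rows of the remaining $r-2$ vertices, which are distributed as new pins. So the expected divergence is at most $\binom r2(H_t-H_{t+r-2})$.

The average of this bound over $t\in[t_0,2t_0)$ is at most $\binom r2r\log A/t_0$. Conditioning on injectivity, an event of probability at least $\frac12$, at most doubles it. ∎

### A.2 Proof of Lemma 3

The inputs that produce a transcript $\omega$ form a rectangle. Given $(S,T,x,y)$, the remaining edges are independent under both hypotheses. Hence the transcript $\Pi$ equals $\omega$ with probability $f_\omega(x)g_\omega(y)$, for some nonnegative $f_\omega,g_\omega$.

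Set $f_\omega$ to zero wherever it exceeds $e^{t/2}\mathbb Ef_\omega$, and treat $g_\omega$ likewise. Let $\Psi$ be the sum of the truncated products over the transcripts that declare $\mathcal H_0$. It has cost $t$, since $\sum_\omega\mathbb Ef_\omega\,\mathbb Eg_\omega=1$.

Under $\mathcal Q$, the variable $\imath=\log(f_\Pi(x)/\mathbb Ef_\Pi)$ has mean $I(x;\Pi)$, and $\mathbb E\imath_-\le\mathbb Ee^{-\imath}\le1$. So $\mathcal Q(\imath>t/2)\le2(I(x;\Pi)+1)/t$. Each pair lies in $S$ with the same probability, which is at most $(r/s)^2$. By Shearer's inequality [CGFS86] and the independence of the edges, the average of $I(x;\Pi)$ over $S$ is at most $(r/s)^2I(G_1;\Pi)\le(r/s)^2B$. Adding the two sides gives the claim. ∎

### A.3 Proof of Lemma 4

For complex $\zeta$, let $K_{p,\zeta}$ be the complex measure on $\{0,1\}^2$ with density
$$\ell_\zeta(x,y)=1+\zeta\,\frac{(x-p)(y-p)}{(1-p)^2}$$
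with respect to $\mathrm{Bern}(p)^{\otimes2}$. Its marginals are $\mathrm{Bern}(p)$, and $K_{p,\zeta}(1,1)=p^2(1+\zeta)$.

**Lemma 6.** *Let $0<p\le\frac12$, $|1+\zeta|\le1$ and $p|\zeta|\le1/300$. Define $\alpha$ by $1-1/\alpha=108\,p\,|\mathrm{Re}\,\zeta|$. For every finite set $E$ and all complex functions $f,g$ on $\{0,1\}^E$,*
$$\Big|\int f(x)g(y)\,dK_{p,\zeta}^{\otimes E}\Big|\le\|f\|_\alpha\|g\|_\alpha,$$
*where the norms are taken under $\mathrm{Bern}(p)^{\otimes E}$.*

*Proof.* The claim says that an operator is a contraction from $L^\alpha$ to $L^{\alpha'}$, where $\alpha'\ge\alpha$ is the conjugate exponent. Such bounds tensorize by Minkowski's inequality [Bec75], so take $|E|=1$.

Put $\vartheta=-\mathrm{Re}\,\zeta$, so that $|\zeta|^2\le2\vartheta$. Normalize $\|f\|_1=\|g\|_1=1$. Let $q_f=p|f(1)|$ and $d_f=d(q_f\|p)$, and likewise for $g$. Jensen's inequality gives $\|f\|_\alpha\ge e^{(1-1/\alpha)d_f}$. It therefore suffices to bound the modulus of the integral by
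$$1+108\,p\,\vartheta\,(d_f+d_g).\tag{8}$$
Integrating $\partial_q^2d(q\|p)\ge1/q$ twice gives $d(q\|p)\ge\frac13\min(|q-p|,|q-p|^2/p)$.

*Case 1: $\max(q_f,q_g)>2p$.* Say $q_f\ge q_g$. Then $q_f+q_g\le12d_f$. We have $|\ell_\zeta(1,1)|\le1$ and $|\ell_\zeta(0,0)|\le1$, while $|\ell_\zeta(1,0)|=|\ell_\zeta(0,1)|\le1+4p\vartheta$. The triangle inequality gives the bound $1+4p\vartheta(q_f+q_g)$, which is at most (8).

*Case 2: $q_f,q_g\le2p$.* Define
$$m_f=\mathbb Ef,\qquad\sigma_f=\sqrt{1-|m_f|^2},\qquad b_f=\frac{q_f-p}{1-p},\qquad e_f=\frac{\mathbb E[f(x)(x-p)]}{1-p}-b_fm_f.$$
If $\theta$ is the relative phase of $f(1)$ and $f(0)$, direct computation gives
$$\sigma_f^2=q_f(1-q_f)|e^{i\theta}-1|^2,\qquad|e_f|=\frac{q_f(1-q_f)|e^{i\theta}-1|}{1-p}\le2\sqrt{q_f}\,\sigma_f.$$
The integral equals
$$m_fm_g(1+\zeta b_fb_g)+\zeta(b_fm_fe_g+b_gm_ge_f+e_fe_g).$$
Since $|b_f|,|b_g|\le1$, we have $|1+\zeta b_fb_g|\le1+2\vartheta|b_fb_g|$. By the arithmetic–geometric mean inequality,
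$$\begin{aligned}|m_fm_g(1+\zeta b_fb_g)|&\le1-\tfrac12(\sigma_f^2+\sigma_g^2)+\vartheta(b_f^2+b_g^2),\\ |\zeta b_fm_fe_g|+|\zeta b_gm_ge_f|&\le\tfrac14(\sigma_f^2+\sigma_g^2)+8\vartheta(b_f^2+b_g^2),\\ |\zeta e_fe_g|&\le8p|\zeta|\sigma_f\sigma_g\le\tfrac14(\sigma_f^2+\sigma_g^2).\end{aligned}$$
The total is at most $1+9\vartheta(b_f^2+b_g^2)$. In this case $b_f^2\le4(q_f-p)^2\le12pd_f$, and likewise for $g$. This gives (8). ∎

*Proof of Lemma 4.* Relabeling $y$ preserves cost. So it suffices to bound $\int\Psi\,dK_{p,w}^{\otimes}$, where $w=z(1-p)/p$. We write $K_{p,w}$ as a convex combination of a probability measure and some $K_{p',\zeta}$ to which Lemma 6 applies.

- If $|w|\le\frac14$, take $p'=p$ and $\zeta=-\vartheta+2i\,\mathrm{Im}\,w$, where $\vartheta=1-\sqrt{1-4(\mathrm{Im}\,w)^2}\le4|w|^2$. Then $K_{p,w}=\frac12K_{p,\zeta}+\frac12K_{p,2w-\zeta}$. The number $2w-\zeta$ lies in $[-1,1]$, so the last measure is a probability measure.
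- If $|w|>\frac14$, take $p'=p(1+|w|)$ and $1+\zeta=(1+w)/(1+|w|)$. Then $K_{p,w}=\frac p{p'}K_{p',\zeta}+(1-\frac p{p'})\delta_{(0,0)}$.

In both cases $|1+\zeta|\le1$ and $p'|\zeta|\le10|z|\le1/300$. Moreover, $\epsilon=108p'|\mathrm{Re}\,\zeta|$ is $O(\min(|z|,|z|^2/p))$, so $\epsilon\le C_1|z|^2/(p+|z|)$.

Expanding the product writes $K_{p,w}^\otimes$ as a probability mixture. In each component, some coordinates are fixed and the others have measure $K_{p',\zeta}$. Take norms over the latter coordinates. By Lemma 6 and Hölder's inequality, the integral of $\Psi$ against the component has modulus at most
$$\sum_\omega\|f_\omega\|_\alpha\|g_\omega\|_\alpha\le\Big(\sum_\omega\|f_\omega\|_\infty\|g_\omega\|_\infty\Big)^{\epsilon}\Big(\sum_\omega\|f_\omega\|_1\|g_\omega\|_1\Big)^{1-\epsilon}\le e^{\epsilon t}.$$
The last step uses $\Psi\le1$. ∎

### A.4 Proof of Lemma 5

Fix $\epsilon>0$ with $\rho\le n^{-\epsilon}$, and put $\delta=\epsilon/2$. Let $\Delta=\infty$ if $\gamma\le1$, and $\Delta=\max(1+\delta,\delta k)$ otherwise. Call a connected graph with $v\le r$ vertices and $1\le j\le D$ edges *sparse* if $j\le\Delta v$, and *dense* otherwise. Define
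$$\Sigma_1=\sum_{H\text{ sparse}}\rho^{2e(H)},\qquad\Sigma_2=\sum_{H\text{ dense}}N_H(4p\rho)^{e(H)}.$$

*It suffices that both sums are $o(1)$.* By orthonormality, the nonempty graphs with only sparse components contribute squared $L^2$ norm at most $\prod_{H\text{ sparse}}(1-\rho^{2e(H)})^{-1}-1=o(1)$.

Group the other graphs by the union $H_2$ of their dense components. The group of $H_2$ contributes
$$\frac{\rho^{e(H_2)}}{N_{H_2}}\sum_{E,E'\cong H_2}\chi_E(x)\chi_{E'}(y)\sum_{H_1}\rho^{e(H_1)}\phi^E_{H_1}(x)\phi^{E'}_{H_1}(y).$$
Here $H_1$ ranges over the possible unions of sparse components, and $\phi^E_{H_1}$ is the normalized count on the vertices not used by $E$. The inner sum is independent of $\chi_E(x)\chi_{E'}(y)$ and has $L^2$ norm at most $1+o(1)$.

Since $\mathbb E|\chi_e|\le2\sqrt p$, the group has $L^1$ norm at most $(1+o(1))N_{H_2}(4p\rho)^{e(H_2)}$. Summing over $H_2$ gives at most $(1+o(1))(e^{\Sigma_2}-1)=o(1)$.

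*The sparse sum.* A connected graph consists of a spanning tree and $j-v+1$ further edges. There are at most $4^v$ unlabeled trees on $v$ vertices. Put $\nu=v/j\in[1/\Delta,2]$. The number of connected unlabeled graphs with these parameters is at most
$$4^v\binom{v^2}{j-v+1}\le4^ve^j(v^2/j)^{j-v+1}\le4j\,(C_0\nu^2j^{1-\nu})^j,\qquad C_0=48e.$$
So $\Sigma_1\le\sum_{j\le D}8j^2\max_\nu\theta^j$, where $\theta=C_0\rho^2\nu^2j^{1-\nu}$. There are three cases.

- If $j\le1/\rho$, then $\theta\le4C_0\rho$.
- If $\Delta=1+\delta$, then $1-\nu\le\delta$ and $j\le n^2$, so $\theta\le4C_0n^{-\epsilon}$.
- Otherwise put $u=\nu k$. Since $j>1/\rho$, we have $j^{-\nu}\le(2+\gamma)^{-\epsilon u}$. Either $\gamma\le1$, or $u\ge k/\Delta=2/\epsilon$. In both cases, $j\le D$ gives
$$\theta\le C_0c\,u^2(2+\gamma)^{1-\epsilon u}\le3C_0c\,u^22^{-\epsilon u/2}.$$

For small $c$ and large $n$, we thus have $\theta\le\frac12$ throughout. For each fixed $j$ we have $\theta\to0$. Hence $\Sigma_1\to0$.

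*The dense sum.* Here $\gamma>1$, so $rp\rho\le C_2k$ for a constant $C_2$, and $Dp\rho\le2ck^2$. Put $x_v=vp\rho/k$. A dense graph has $v<D/\Delta$, and hence $x_v\le2c/\delta$. For $j>\Delta v$,
$$\binom rv\binom{\binom v2}{j}(4p\rho)^j\le\Big(\frac{eC_2}{x_v}\Big)^v\Big(\frac{2ex_v}{\delta}\Big)^j.$$
For small $c$, summing over $j>(1+\delta)v$ gives $\Sigma_2\le2\sum_{v<D/\Delta}(C_3x_v^\delta)^v$, with $C_3$ independent of $c$. Each base is at most $\frac12$ when $c$ is small, and it tends to zero for fixed $v$. Hence $\Sigma_2\to0$. ∎

## References

[AC86] R. Ahlswede, I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[AMN19] A. Andoni, T. Malkin, N. S. Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.

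[Bec75] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.

[CGFS86] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[CLWW26] F. Chang, Z. Li, G. Wang, M. Wang. Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms. arXiv:2611.08289.

[Cuf13] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[DD23] J. Ding, H. Du. Detection threshold for correlated Erdős–Rényi graphs via densest subgraphs. arXiv:2203.14573.

[DDL25] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. *Ann. Statist.*, 2025.

[DOS22] M. Dikshtein, O. Ordentlich, S. Shamai. The double-sided information bottleneck function. *Entropy*, 2022.

[GPW20] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*, 2020.

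[GSTW23] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.

[Han87] T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Trans. Inf. Theory*, 1987.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

[HY25] D. Huang, P. Yang. Sample complexity of correlation detection in the Gaussian Wigner model. arXiv:2505.14138.

[HY26] D. Huang, P. Yang. Sample complexity of correlation detection in Erdős–Rényi graphs. arXiv:2601.13966.

[Liu21] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

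[MWXY24] C. Mao, Y. Wu, J. Xu, S. H. Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.

[PPM22] G. Pichler, P. Piantanida, G. Matz. Distributed information-theoretic clustering. *Inf. Inference*, 2022.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[WXY23] Y. Wu, J. Xu, S. H. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097.
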